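# Unimodality of Measurement Model Likelihoods via Latent Connectivity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Score-based learning of measurement models maximizes a nonconvex likelihood, and its guarantees presume that the global maximum is found. In this work, we determine when local maximization is enough. We consider linear Gaussian 1-factor measurement models with at least three children per latent variable, fitted with the true clusters and an unrestricted latent correlation matrix. We prove that the sample likelihood has a single local maximum with probability tending to one if and only if the latent causal graph is connected. For a disconnected graph, spurious maxima keep a non-vanishing probability as the sample size grows, although the population likelihood has none. The positive result is quantitative. With $m$ observed and $r$ latent variables, $\mathrm{poly}(r/\gamma)\log m$ samples suffice, where $\gamma$ bounds from below the standardized signal and noise variances, the latent eigenvalues, and the absolute latent correlations along a spanning tree. We also give a restart rule with which a local optimizer reaches the global maximum without any connectivity assumption.**

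***Index Terms*—measurement models, latent variable, maximum likelihood, nonconvex optimization, causal learning.**

## I. Introduction

A measurement model links each observed variable to the latent variable that it measures. Such models can be learned by testing constraints on the covariance matrix [1], [2], or by optimizing a penalized likelihood [3]. Dong et al. [4] point out that the second approach must optimize over graphs and edge weights together. They avoid this by recovering the clusters with a spectral method that needs no knowledge of the latent causal structure.

The continuous part of the problem remains once the clusters are known. It is the likelihood maximization of confirmatory factor analysis [5], and it is carried out by local search. This likelihood can have several local maxima even with one latent variable, and maxima can occur where a noise variance is zero [6], [7]. The closest positive result is due to Dagan et al. [8]. They show that the population likelihood of a Gaussian latent tree with positive correlations has a unique non-trivial stationary point, and that EM converges to it when there is one latent variable. Other results concern linear covariance models [9], or transfer a population landscape to finite samples when all its critical points are nondegenerate [10]. None of these covers an arbitrary latent causal graph.

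In this work, we show that the number of local maxima is governed by the latent causal graph, even though this graph is not part of the fit. The population likelihood has no spurious local maximum for any graph. The sample likelihood inherits this property, with probability tending to one, exactly when the graph is connected. The positive half comes from a deterministic theorem. It tolerates entrywise errors whose size does not depend on the number of observed variables, so it covers mild misspecification and far fewer samples than variables. Boundary points are included throughout.

The proof shows that a spurious maximum can arise in only one way: the fitted loadings of entire components of the latent graph collapse to nearly zero. This leads to a repair that we call selective restarting. The landscape results assume the true clusters and leave the latent correlations unrestricted. We do not bound the running time of the local optimizer.

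As in [8], we reduce stationarity to one system of equations per latent variable. We also use Bartlett scores [11], the EM inequality [12], and the factorization argument of Burer and Monteiro [13].

## II. Background

Let $[\![m]\!]=\{1,\dots,m\}$. We write $e_i$ for the coordinate vectors and $\|A\|_{\max}$ for the largest absolute entry of $A$. For $A\succeq0$, let $\|v\|_A^2=v^{\mathrm T}Av$.

### A. Problem Setting

We use the model of [4].

**Definition 1.** A linear latent variable causal model (LVCM) consists of latent variables $\mathbf L\in\mathbb R^r$ and observed variables $\mathbf X\in\mathbb R^m$ with
$$\mathbf L=C^{\mathrm T}\mathbf L+N_L,\qquad \mathbf X=B^*\mathbf L+N_X .$$
The noise terms are independent centered Gaussians with positive variances. The support $G(C)$ of $C$ is a directed acyclic graph, called *connected* if its skeleton is connected.

**Assumption 1 (1-factor measurement [1]).** Row $i$ of $B^*$ has exactly one nonzero entry $\beta_i$, in column $\phi(i)$. Every cluster $\mathcal C(\ell)=\phi^{-1}(\ell)$ has size $n_\ell\ge3$.

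We scale all variables to unit variance. The covariance matrix of $\mathbf X$ is then
$$\Sigma=B^*\Phi^*B^{*\mathrm T}+\Psi,\qquad \Psi=\mathrm{Diag}(\psi_i),\quad \psi_i=1-\beta_i^2,$$
where $\Phi^*$ is the latent correlation matrix. Every such model admits $\gamma>0$ with
$$\gamma\le\beta_i^2\le1-\gamma\ \ \text{for all } i,\qquad \Phi^*\succeq\gamma I. \tag{1}$$
Let $G_\gamma$ be the graph on $[\![r]\!]$ that joins $k$ and $\ell$ when $|\Phi^*_{k\ell}|\ge\gamma$.

**Remark 1.** *For all small enough $\gamma$, the graphs $G_\gamma$ and $G(C)$ have the same connected components. Indeed, two complementary groups of latent variables with no edge between them are independent. Conversely, if the groups are independent, then the regression of a latent variable on its causal predecessors puts no weight on the other group. These regression weights are the entries of $C$. No faithfulness assumption is involved.*

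**Definition 2.** The fitted model $\mathcal M_\phi$ is the set of positive definite matrices
$$M=B\Phi B^{\mathrm T}+\Omega,$$
where row $i$ of $B$ is $b_ie_{\phi(i)}^{\mathrm T}$ with $b_i\in\mathbb R$, $\Phi\succeq0$ has unit diagonal, and $\Omega=\mathrm{Diag}(\omega_i)\succeq0$. For $S\succeq0$, let
$$F_S(M)=\log\det M+\mathrm{tr}(M^{-1}S).$$

If $S$ is the covariance matrix of $N$ samples, then the log-likelihood is $-\frac N2F_S$ up to a constant. Local minimizers of $F_S$ are preserved by rescaling the variables, so the sample correlation matrix may be used instead. A local minimizer is *spurious* if it is not global.

**Definition 3.** Write $\omega_i=\rho_i^2$ and $\Phi=UU^{\mathrm T}$, where $U\in\mathbb R^{r\times r}$ has unit rows. A parameter $(b,\rho,U)$ is *stable* if $F_S$ has zero gradient and positive semidefinite Hessian there.

Every parameter that represents a local minimizer of $F_S$ on $\mathcal M_\phi$ is stable.

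## III. Main Results and Proposed Method

### A. Unimodality via Latent Connectivity

The first theorem describes all stable points. Its input $S$ may be singular and need not come from Gaussian data. All proofs are in Appendix A.

**Theorem 1.** *There are absolute constants $c_0,c_1$ with the following property. Consider an LVCM satisfying Assumption 1 and (1), and let $\kappa=2r/\gamma$. Let $S\succeq0$ have unit diagonal, with $\|S-\Sigma\|_{\max}\le\epsilon$ for some $0<\epsilon\le\kappa^{-c_0}$. Then:*

*(i) $F_S$ has a unique minimizer $\widehat M$ on $\mathcal M_\phi$. Up to the signs of the latent variables, its loadings and latent correlations are within $\kappa^{c_1}\epsilon$ of the true ones. In particular, $\widehat\Omega\succeq\frac\gamma2I$ and $\widehat\Phi\succeq\frac\gamma2I$.*

*(ii) At any stable point with $M\ne\widehat M$, the latent variables split into two nonempty sets, called active and collapsed. For every active $k$ and collapsed $\ell$,*
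$$\max_{i\in\mathcal C(\ell)}|b_i|\le\kappa^{c_1}\sqrt\epsilon,\qquad |\Phi^*_{k\ell}|\le\kappa^{c_1}\sqrt\epsilon<\gamma .$$

*(iii) If $G_\gamma$ is connected, then every stable point has $M=\widehat M$.*

**Corollary 1.** *Consider an LVCM satisfying Assumption 1 and (1).*

*(i) For every latent graph, $\Sigma$ is the only local minimizer of $F_\Sigma$ on $\mathcal M_\phi$.*

*(ii) Suppose that $G_\gamma$ is connected and $N\ge(2r/\gamma)^{c}\log(m/\alpha)$, where $c$ is an absolute constant. Then, with probability at least $1-\alpha$, the sample likelihood has exactly one local maximum on $\mathcal M_\phi$, which is global. On this event, gradient flow in $(b,\rho,U)$ converges to it from almost every starting point.*

One might expect (i) to make connectivity unnecessary in large samples. The next theorem shows that this fails for every disconnected model.

**Theorem 2.** *Fix an LVCM satisfying Assumption 1, and let $S$ be the covariance matrix of $N$ independent samples. Then*
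$$\lim_{N\to\infty}\Pr\big(F_S\text{ has exactly one local minimizer on }\mathcal M_\phi\big)=1$$
*if and only if $G(C)$ is connected. If $G(C)$ is disconnected, there is $a>0$ such that, for all large $N$, with probability at least $a$, some local minimizer $M$ has $F_S(M)\ge\min_{\mathcal M_\phi}F_S+a$.*

The spurious maxima thus lose order $N$ in log-likelihood. In the construction, one component is fitted correctly. The remaining latent variables attach themselves to it, and their children fit sampling noise with small loadings of mixed signs. With such signs, any small move that detaches these latent variables lowers the likelihood.

### B. Algorithm

*1) Selective restarting:* By Theorem 1, a spurious maximum leaves some cluster essentially unexplained. Fitting that cluster on its own is then an improvement. In Algorithm 1, Local denotes any optimizer that returns a stable point without increasing the objective.

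---
**Algorithm 1** Likelihood maximization with selective restarting

1. **Input:** correlation matrix $S$, label function $\phi$, any $M_0\in\mathcal M_\phi$.
2. For each $\ell$, fit a one-factor model $M^{(\ell)}$ to the cluster $\mathcal C(\ell)$ alone, using Local.
3. Set $M\leftarrow\mathrm{Local}(M_0)$.
4. For each $\ell$, form $M_{[\ell]}$ from $M$: replace the diagonal block of $\mathcal C(\ell)$ by $M^{(\ell)}$, and set its covariances with all other variables to zero.
5. Choose $\ell$ minimizing $F_S(M_{[\ell]})$. If $F_S(M_{[\ell]})<F_S(M)$, set $M\leftarrow\mathrm{Local}(M_{[\ell]})$ and return to line 4.
6. **Output:** $M$.
---

**Theorem 3.** *Under the hypotheses of Theorem 1, with no connectivity assumption, Algorithm 1 returns $\widehat M$ after at most $m\gamma^{-2}\log(2/\gamma)$ restarts.*

*2) Model Selection:* Selecting the clusters by BIC therefore needs no global optimization oracle. For a candidate label function $\phi'$ with $k$ clusters and a fit $M\in\mathcal M_{\phi'}$, use the score $NF_S(M)+\binom k2\log N$. The candidates may come, for instance, from the method of [4] run with different ranks.

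**Corollary 2.** *Fix an LVCM satisfying Assumption 1. Suppose that the candidates include the true clustering, fitted by Algorithm 1. The other candidates may be fitted arbitrarily. Then the true clustering has the smallest score with probability tending to one. If $G(C)$ is connected, a single call of Local can replace Algorithm 1.*

## IV. Example

We report no numerical experiments, but one case can be computed by hand. Take two independent latent variables with three children each, and $\beta_i^2=1/2$. The covariance matrix $\Sigma_2$ of the second cluster has eigenvalues $2,\frac12,\frac12$. The conditional variance of $L_1$ given its children is $\frac14$.

In the proof of Theorem 2, the rescaled spurious loadings of the second cluster are
$$y=(I-\tfrac14\Sigma_2)^{-1}g,\qquad g\sim\mathcal N(0,\tfrac34\Sigma_2)\ \text{in the limit}.$$
A spurious maximum exists when $y^{\mathrm T}(I-\Sigma_2)y>0$. In standardized eigencoordinates of $g$, this condition reads $49g_1^2<2(g_2^2+g_3^2)$. Its probability is $\sqrt{2/51}$, because a coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$.

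Hence, for all large $N$, more than 19% of samples have a spurious maximum. Its log-likelihood deficit is $(\frac12\log2+o(1))N$. If the two latent variables are joined by an edge of any fixed nonzero weight, the probability tends to zero.

## V. Conclusion

We characterized the Gaussian 1-factor measurement models whose likelihood, for the true clusters and unrestricted latent correlations, is unimodal in large samples. They are the models with a connected latent causal graph. In all other models, spurious maxima persist and selective restarting escapes them. The exponent of $r/\gamma$ has not been optimized. The landscape when a latent graph is imposed during the fit remains open.

## Appendix A

We write $a\lesssim b$ if $a\le\kappa^cb$ for an absolute constant $c$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. The symbol $O(b)$ denotes a quantity of absolute value $\lesssim b$. These exponents do not depend on $c_0$, which is chosen last and large. Changing signs of observed variables, we assume $\beta_i>0$. We often use
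$$|v^{\mathrm T}(S-\Sigma)v'|\le\epsilon\|v\|_1\|v'\|_1,\qquad |(Sv)_i|\le\|v\|_S .$$

In Lemmas 1–7 we fix a stable point and set
$$K=M^{-1},\quad \Delta=S-M,\quad R=K\Delta K,\quad W=KB\Phi,\quad \Gamma=\Phi-W^{\mathrm T}MW .$$
Regressions refer to the fitted model. Thus column $W_\ell$ regresses $L_\ell$ on $\mathbf X$, and $\Gamma$ is the conditional covariance of $\mathbf L$. Let $s_\ell=\sum_{i\in\mathcal C(\ell)}b_i^2/\omega_i\in[0,\infty]$.

**Lemma 1.**

*(a) $R_{ii}\le0$, $B^{\mathrm T}RB\preceq0$ and $B^{\mathrm T}RB\Phi=0$.*

*(b) $\Delta_{ii}=(\Delta K)_{ii}=(\Delta W)_{i\phi(i)}=0$ and $W^{\mathrm T}\Delta W=0$. Hence $\omega_i=1-b_i^2$, $(SW)_{i\phi(i)}=b_i$ and $\|W_\ell\|_S^2=1-\Gamma_{\ell\ell}$.*

*(c) If $s_\ell\le\gamma n_\ell/8$, then $\Gamma_{\ell\ell}\le(1+\gamma n_\ell/4)^{-1}$, and $\sum_{i\in\mathcal C(\ell)}(SW)_{ik}^2\le s_\ell$ for every $k$.*

*Proof.* The differential of $F_S$ is $-\mathrm{tr}(R\,dM)$. Varying $\rho_i$ gives $\omega_iR_{ii}=0$, and second order gives $R_{ii}\le0$ when $\omega_i=0$. Varying $b_i$ gives $(RB\Phi)_{i\phi(i)}=0$.

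The matrix $U$ may be varied freely, since its row norms can be absorbed in $b$. Thus $B^{\mathrm T}RBU=0$. If $U$ is invertible, then $B^{\mathrm T}RB=0$. Otherwise take a unit vector $y$ with $Uy=0$. The curve $U+tay^{\mathrm T}$ adds $t^2Baa^{\mathrm T}B^{\mathrm T}$ to $M$, so $a^{\mathrm T}B^{\mathrm T}RBa\le0$ for every $a$. This proves (a).

Part (b) follows from these conditions and the identities
$$\Delta K=MR,\qquad \Delta W=\Omega RB\Phi,\qquad W^{\mathrm T}\Delta W=\Phi B^{\mathrm T}RB\Phi,$$
$$\Delta=\Omega R\Omega+\Omega RB\Phi B^{\mathrm T}+B\Phi B^{\mathrm T}R\Omega .$$

For (c), add $tv$ to the loadings, with $v$ supported on $\mathcal C(\ell)$. Then $M'=vy^{\mathrm T}+yv^{\mathrm T}$ and $M''=2vv^{\mathrm T}$, where $y=B\Phi e_\ell$. The second derivative of $F_S$ is
$$-\mathrm{tr}(RM'')+\mathrm{tr}(KM'KM')+2\,\mathrm{tr}(M'KM'R).$$
Since $v^{\mathrm T}Ry=y^{\mathrm T}Ry=0$, its nonnegativity means
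$$\Gamma_{\ell\ell}\|Kv\|_S^2\le v^{\mathrm T}Kv+(v^{\mathrm T}W_\ell)^2 .$$
Let $\mathbf 1$ be the indicator of $\mathcal C(\ell)$. Take $v=\Omega\mathbf 1$ and put $\mu=\mathbf 1^{\mathrm T}b$, so that $Kv=\mathbf 1-\mu W_\ell$. The right side equals $\mathbf 1^{\mathrm T}\Omega\mathbf 1-\Gamma_{\ell\ell}\mu^2+\Gamma_{\ell\ell}^2\mu^2\le n_\ell$. Also
$$\|Kv\|_S^2\ge\mathbf 1^{\mathrm T}S\mathbf 1-2\mu^2\ge n_\ell(1+\gamma n_\ell/2-2s_\ell).$$
This gives the first bound.

Next let $a$ be near $e_\ell$ with $a^{\mathrm T}\Phi a=1$. In the equations of $\mathcal C(\ell)$, replace $L_\ell$ by $a^{\mathrm T}\mathbf L$ and $b_i$ by $b_i'=(SWa)_i$. By the EM inequality (Jensen's inequality), $F_S$ increases by at most
$$\sum_{i\in\mathcal C(\ell)}\omega_i^{-1}\,\mathbb E\big[(X_i-b_i'a^{\mathrm T}\mathbf L)^2-(X_i-b_iL_\ell)^2\big].$$
Here $\mathbf X\sim\mathcal N(0,S)$, and $\mathbf L$ has its fitted conditional law. By (b), $\mathbb E\,\mathbf L\mathbf L^{\mathrm T}=\Phi$ and $\mathbb E\,\mathbf X\mathbf L^{\mathrm T}=SW$. The bound therefore equals
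$$J(a)=s_\ell\,a^{\mathrm T}\Phi a-\sum_{i\in\mathcal C(\ell)}(SWa)_i^2/\omega_i .$$
This quadratic form vanishes at $e_\ell$. Stability along $a\propto e_\ell+te_k$ gives $J(e_k)\ge0$. As $\omega_i\le1$, the second bound follows. □

*Scores.* If $s_\ell>0$, put $\nu_\ell=1/s_\ell$, and let $p_\ell$ have entries $\nu_\ell b_i/\omega_i$ on $\mathcal C(\ell)$ and zero elsewhere. If some $\omega_i$ in the cluster is zero, it is the only one because $M\succ0$, and we take $p_\ell=e_i/b_i$. In both cases,
$$B^{\mathrm T}p_\ell=e_\ell,\qquad \Omega p_\ell=\nu_\ell Be_\ell .$$
So the score $p_\ell^{\mathrm T}\mathbf X$ equals $L_\ell$ plus independent noise of variance $\nu_\ell$. The vectors $p_\ell$ span the column space of $KB$. Lemma 1(a) then gives
$$\|v\|_S\le\|v\|_M\quad\text{for all } v\in\mathrm{span}\{p_\ell\}. \tag{2}$$
Since $p_\ell^{\mathrm T}SW_\ell=1$ and $1/\omega_i=1+b_i^2/\omega_i$, the Cauchy–Schwarz inequality gives
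$$\|p_\ell\|_S\ge1,\qquad \|p_\ell\|_1^2\le1+n_\ell/s_\ell . \tag{3}$$

For a set $\mathcal A$ of latent variables with $s_\ell>0$, define
$$P=[p_\ell]_{\ell\in\mathcal A},\qquad H=P^{\mathrm T}MP=\Phi_{\mathcal{AA}}+\mathrm{Diag}(\nu_\ell),\qquad W^{\mathcal A}=PH^{-1}\Phi_{\mathcal A,:}.$$
Thus $W^{\mathcal A}$ regresses $\mathbf L$ on the scores in $\mathcal A$. For $\ell\in\mathcal A$, the restriction of $W_\ell^{\mathcal A}$ to $\mathcal C(\ell)$ is $h_\ell p_\ell$, where
$$h_\ell=1-\nu_\ell(H^{-1})_{\ell\ell}\in\big[0,(1+\nu_\ell)^{-1}\big]. \tag{4}$$

**Lemma 2.** *Up to its sign, each latent variable is either active, meaning that $b_i\gtrsim1$ on its cluster, or collapsed, meaning that $b_i=O(\sqrt\epsilon)$ on its cluster. The active set $\mathcal A$ is nonempty. For all $\ell$ and $i\in\mathcal C(\ell)$,*
$$\|W_\ell-W_\ell^{\mathcal A}\|_S\lesssim\sqrt\epsilon,\qquad b_i=(\Sigma W^{\mathcal A})_{i\ell}+O(\sqrt\epsilon). \tag{5}$$

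*Proof.* For $4\kappa\epsilon\le\delta\le1/(4\kappa)$, provisionally set $\mathcal A=\{\ell:s_\ell>\delta n_\ell\}$. Let $D$ be diagonal, with entries $s_\ell$ outside $\mathcal A$ and zero on $\mathcal A$. Lemma 1(c) gives $\mathrm{tr}(D\Gamma)\le2\kappa\delta\le\frac12$.

Let $\Gamma^{\mathcal A}$ be the conditional covariance of $\mathbf L$ given the scores in $\mathcal A$. Conditioning on the other scores as well gives $\Gamma=\Gamma^{\mathcal A}(I+D\Gamma^{\mathcal A})^{-1}$. Therefore
$$\Gamma^{\mathcal A}=\Gamma^{1/2}(I-\Gamma^{1/2}D\Gamma^{1/2})^{-1}\Gamma^{1/2}\preceq(1+4\kappa\delta)\Gamma. \tag{6}$$
By (2) and Pythagoras, $\|W_\ell-W_\ell^{\mathcal A}\|_S^2\le\Gamma^{\mathcal A}_{\ell\ell}-\Gamma_{\ell\ell}\lesssim\delta$.

By (1), $\Sigma$ dominates $\gamma$ times its block diagonal part. Together with (3), this yields
$$\|Pa\|_S^2\ge\big[\gamma(1-2\epsilon/\delta)-2r\epsilon/\delta\big]\|a\|_2^2\ge\tfrac\gamma2\|a\|_2^2 .$$
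Since $\|W_\ell^{\mathcal A}\|_S\le1$ by (2), we get $\|W_\ell^{\mathcal A}\|_1\lesssim\delta^{-1/2}$. Now $b_i=(SW)_{i\ell}$ shows that (5) holds with $\sqrt\delta$ in place of $\sqrt\epsilon$.

Take $\delta=4\kappa\epsilon$. On $\mathcal C(\ell)$ we have $(\Sigma W^{\mathcal A})_{i\ell}=\beta_it+\psi_iW^{\mathcal A}_{i\ell}$ for a single number $t$. Also $W^{\mathcal A}_{i\ell}=\lambda_ib_i$ with $\lambda_i\in[0,1]$. This is clear if $\ell\notin\mathcal A$ or $\nu_\ell=0$. Otherwise (4) gives $\lambda_i=h_\ell\nu_\ell/\omega_i\le1/((1+s_\ell)\omega_i)\le1$. Hence
$$(1-\lambda_i\psi_i)b_i=\beta_it+O(\sqrt\epsilon),\qquad \gamma\le1-\lambda_i\psi_i\le1 .$$

Choose the sign of $L_\ell$ so that $t\ge0$. Either $t\lesssim\sqrt\epsilon$ and $\ell$ is collapsed, or all its loadings are positive and $\asymp t$. In the second case, either some $b_i=1$, or all entries of $p_\ell$ on the cluster are positive. Then $p_\ell^{\mathrm T}\Delta p_\ell\le0$ provides $i\ne j$ with $b_ib_j\ge S_{ij}\ge\gamma/2$. Either way $t\gtrsim1$, and $\ell$ is active.

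We can now choose $\delta\lesssim\epsilon$ so that the provisional set is exactly the active set. This proves (5). If that set were empty, then $\Gamma^{\mathcal A}=\Phi$, and (6) would give $\Gamma_{\ell\ell}=1-O(\epsilon)$. This contradicts Lemma 1(c). □

*The cluster equations.* Fix an active $\ell$ and drop its index. For $i\in\mathcal C(\ell)$, with $p_i$ the entries of $p_\ell$, put
$$w_i=p_ib_i,\qquad z_i=\beta_i/b_i,\qquad f_i=\sum_{j\ne i}w_j(z_iz_j-1),\qquad \xi=1-h\nu .$$
The $w_i$ are nonnegative and sum to one, and a bar denotes an average with these weights. We have $z_i\asymp1$, $\|p\|_1\lesssim1$, $\nu\lesssim1$ and $\bar f=p^{\mathrm T}(\Sigma-M)p$. By (4), $\xi\ge h$ and $\xi\gtrsim1$.

Suppose that $b_i=(\Sigma W^{\mathcal A})_{i\ell}+O(\eta)$ on the cluster. Divide by $b_i$ and use $p_i\psi_i/b_i=\nu+w_i(1-z_i^2)$. This gives
$$\xi=tz_i+hw_i(1-z_i^2)+O(\eta). \tag{7}$$
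Equivalently, $hf_i=(\xi-h)-(t-h\bar z)z_i+O(\eta)$. Averaging and eliminating $t$, we obtain
$$hf_i=h\bar f\,z_i/\bar z+(\xi-h)(1-z_i/\bar z)+O(\eta). \tag{8}$$
We number the cluster so that $z_1$ is the largest ratio and $z_2$ the smallest.

**Lemma 3.** *$\Phi_{\mathcal{AA}}\succeq\frac{\gamma^2}2I$.*

*Proof.* Let $\tau=\epsilon^{1/8}$. For an active cluster, set
$$Q=\nu-p^{\mathrm T}\Psi p=\sum_iw_i^2(z_i^2-1).$$
We claim that $Q\lesssim\tau$. This is clear if $\nu\le\tau$ or $z_1\le1+\tau$, so assume neither holds. Then all $w_i\gtrsim\tau$. By (5), equations (7) and (8) hold with $\eta=\tau^4$. By (2), $\bar f\lesssim\epsilon$.

The bound on $\bar f$ forces $z_2\le1+\tau/2$, so $z_1-\bar z\gtrsim\tau^2$. Apply (8) with $i=1$. It gives $f_1\lesssim\eta$ if $h\ge\xi/2$, and $f_1<0$ otherwise. Since $f_1\ge(1-w_1)(z_1z_2-1)$, we conclude that
$$z_1z_2-1\lesssim\tau^3 . \tag{9}$$

Put $\chi=\xi-hw_1-hw_2$. The cluster has a third variable, so $\chi\ge\xi(1-w_1-w_2)\gtrsim\tau$. Eliminating $t$ between the equations (7) for $i=1,2$ gives
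$$h(w_2z_2-w_1z_1)(1-z_1z_2)=\chi(z_1-z_2)+O(\eta).$$
Moreover, $z_1-z_2=(1-z_1z_2)+(z_1-1)(1+z_2)$. Therefore
$$\big[h(w_2z_2-w_1z_1)-\chi\big](1-z_1z_2)\gtrsim\tau^2 .$$
The bracket is $O(1)$, so by (9) both factors are positive. Thus $z_1<1/z_2$. Since $\chi\ge h(1-w_1-w_2)$, we also get $w_2z_2>1-w_2$. Hence
$$Q\le(1-w_2)^2(z_1^2-1)-(w_2z_2)^2(z_2^{-2}-1)<0,$$
which proves the claim.

Let $Z=\mathrm{Diag}(\bar z_\ell)_{\ell\in\mathcal A}\succeq\sqrt\gamma I$. Then
$$P^{\mathrm T}\Sigma P=Z\Phi^*_{\mathcal{AA}}Z+\mathrm{Diag}(\nu_\ell-Q_\ell).$$
By (2), $H\succeq P^{\mathrm T}\Sigma P-O(\epsilon)I$. Hence $\Phi_{\mathcal{AA}}\succeq(\gamma^2-O(\tau))I$. □

**Lemma 4.** *If $k$ is active and $\ell$ is collapsed, then $|\Phi^*_{k\ell}|\lesssim\sqrt\epsilon$.*

*Proof.* Let $v$ be the indicator of $\mathcal C(\ell)$ divided by $n_\ell$, so that $\|v\|_S\le1$. Lemma 1(c) gives $|v^{\mathrm T}SW_j|\le\sqrt{s_\ell/n_\ell}\lesssim\sqrt\epsilon$ for all $j$. By (5), the same holds for $W_j^{\mathcal A}$.

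By Lemma 3, the coefficients in $P=W^{\mathcal A}_{:,\mathcal A}\Phi_{\mathcal{AA}}^{-1}H$ are $O(1)$. Thus $v^{\mathrm T}\Sigma p_k=O(\sqrt\epsilon)$. This quantity equals $(v^{\mathrm T}\beta)\bar z_k\Phi^*_{k\ell}$, and $(v^{\mathrm T}\beta)\bar z_k\ge\gamma$. □

When all latent variables are active, $\Phi$ is invertible. Lemma 1(a) then gives $B^{\mathrm T}RB=0$, and so
$$P^{\mathrm T}\Delta P=0,\qquad W=PH^{-1}\Phi,\qquad \|W_\ell\|_1\lesssim1 . \tag{10}$$

**Lemma 5.** *If all latent variables are active, then $\omega_i\gtrsim1$ for every $i$.*

*Proof.* Let $\ell=\phi(i)$ and $\tau=\sqrt{\omega_i}+\epsilon$. Suppose that $\tau\le\kappa^{-c}$ for a large absolute constant $c$. Below, $j$ and $j'$ are distinct elements of $\mathcal C(\ell)\setminus\{i\}$.

By Lemma 1(b),
$$\|e_i-W_\ell\|_S^2=\|e_i-W_\ell\|_M^2\le2(1-b_i)\le2\omega_i. \tag{11}$$
Hence $b_j=(SW)_{j\ell}=\beta_i\beta_j+O(\tau)$. It follows that $\omega_j\gtrsim1$ and
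$$\Delta_{jj'}=\beta_j\beta_{j'}\psi_i+O(\tau)\gtrsim1 .$$

Let $o$ regress $L_\ell$ on the variables outside $\mathcal C(\ell)$, with residual variance $\sigma$. By Lemma 3, $\sigma\gtrsim1$, and $o$ is a combination of the other $p_k$ with $O(1)$ coefficients. By (10), $o^{\mathrm T}\Delta o=W_\ell^{\mathrm T}\Delta o=0$. So (11) gives $(\Delta o)_i=O(\tau)$.

On $\mathcal C(\ell)$, the vector $\Delta o$ equals $t'\beta-(1-\sigma)b$ up to entries $O(\epsilon)$, for some number $t'$. Coordinate $i$ gives $t'=(1-\sigma)/\beta_i+O(\tau)$. Thus
$$(\Delta o)_j=\beta_j(1-\sigma)(\beta_i^{-1}-\beta_i)+O(\tau),$$
where the first term is nonnegative.

The regression of $L_\ell$ on all variables except $X_i$ has weights
$$a=\frac{o/\sigma+\sum_j(b_j/\omega_j)e_j}{1/\sigma+\sum_jb_j^2/\omega_j}.$$
Here $a_j\asymp1/n_\ell$, and the coefficient of $o$ lies in $[0,1]$. As $n_\ell\ge3$, the preceding estimates give $a^{\mathrm T}\Delta a>0$.

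On the other hand, $Ke_i=K_{ii}(e_i-b_ia)$. From $\Delta_{ii}=(\Delta K)_{ii}=0$ we get $(\Delta a)_i=0$. Therefore $R_{ii}=K_{ii}^2b_i^2\,a^{\mathrm T}\Delta a>0$, contradicting Lemma 1(a). □

**Lemma 6.** *All stable points with no collapsed latent variable have the same matrix $M$. Their parameters, with positive loadings, are within $O(\epsilon)$ of the true ones.*

*Proof.* Let $M'$ be either $\Sigma$ or the matrix of another such point, with loadings $b_i'\gtrsim1$ and latent correlations $\Phi'$. Put $D=M'-M$ and
$$d=\|b'-b\|_\infty+\|\Phi'-\Phi\|_{\max},\qquad \eta=\max_i|(DW)_{i\phi(i)}|+\|P^{\mathrm T}DP\|_{\max}.$$
We first show that $d\lesssim\eta$.

The derivation of (8) applies with $M'$ in place of $\Sigma$ and $z_i=b_i'/b_i$. Now $\bar f=O(\eta)$. Lemma 3 and (4) give $h\ge1-\nu/(\nu+\gamma^2/2)\gtrsim1$. So (8) yields $f_1\lesssim\eta$ and $-f_2\lesssim\eta$. By Lemma 5, $w_i\asymp1/n_\ell$, and thus $1-w_1-w_2\gtrsim1$. We have
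$$\frac{f_1}{1-w_1}=z_1z_2-1+\frac{z_1}{1-w_1}\sum_{j\ne1}w_j(z_j-z_2),$$
$$\frac{f_2}{1-w_2}=z_1z_2-1-\frac{z_2}{1-w_2}\sum_{j\ne2}w_j(z_1-z_j).$$
Their difference is at least $z_2(1-w_1-w_2)(z_1-z_2)$, so $z_1-z_2\lesssim\eta$. The same two equations then give $z_1z_2=1+O(\eta)$. Hence all $z_i=1+O(\eta)$. For $k\ne\ell$, we have $p_k^{\mathrm T}Dp_\ell=\bar z_k\bar z_\ell\Phi'_{k\ell}-\Phi_{k\ell}$. This proves $d\lesssim\eta$.

Take $M'=\Sigma$, so that $D=\Delta-(S-\Sigma)$. Lemma 1(b) and (10) give $\eta\lesssim\epsilon$. This proves the parameter bound and shows that $\|\Delta\|_{\max}\lesssim\epsilon$.

Now take a second stable point, so that $D=\Delta-\Delta'$. Stationarity of both points gives
$$(DW)_{i\phi(i)}=\big(\Delta'(W'-W)\big)_{i\phi(i)},\qquad P^{\mathrm T}DP=P'^{\mathrm T}\Delta'P'-P^{\mathrm T}\Delta'P .$$
All loadings and noise variances are $\gtrsim1$, so $\nu_\ell$ and the entries of $p_\ell$ change by factors $1+O(d)$. By (10) and Lemma 3, $\|p_\ell'-p_\ell\|_1+\|W_\ell'-W_\ell\|_1\lesssim d$. Therefore $d\lesssim\eta\lesssim\epsilon d$, which forces $d=0$. □

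**Lemma 7.** *Suppose that $\ell$ is collapsed. Replace its diagonal block in $M$ by the corresponding block $\Sigma_\ell$ of $\Sigma$, and set its other covariances to zero. The result lies in $\mathcal M_\phi$ and lowers $F_S$ by at least $\gamma^2$.*

*Proof.* The new matrix makes $L_\ell$ independent of the other latent variables, so it lies in $\mathcal M_\phi$. Split $F_S$ into the term for the variables outside $\mathcal C(\ell)$, which is unchanged, and the conditional term for the cluster.

Under $M$, let $y$ be the residual of the cluster given the outside variables. Its covariance is some $T\succeq\Omega_\ell$, where $\Omega_\ell$ is the cluster's block of $\Omega$. The vector $\Omega_\ell T^{-1}y$ has entries $X_i-b_iW_\ell^{\mathrm T}\mathbf X$, and $T^{-1}\succeq T^{-1}\Omega_\ell T^{-1}$. So the old conditional term is at least
$$\sum_{i\in\mathcal C(\ell)}\big(\log\omega_i+\|e_i-b_iW_\ell\|_S^2/\omega_i\big)=n_\ell+O(\epsilon n_\ell).$$

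By the Sherman–Morrison formula, the absolute entries of $\Sigma_\ell^{-1}$ sum to $O(n_\ell)$. So the new term is $\log\det\Sigma_\ell+n_\ell+O(\epsilon n_\ell)$. Conditioning on one variable of the cluster gives $\log\det\Sigma_\ell\le(n_\ell-1)\log(1-\gamma^2)$. The decrease is therefore at least $\gamma^2n_\ell/3\ge\gamma^2$. □

**Lemma 8.** *The sublevel sets of $F_S$ in the parameters $(b,\rho,U)$ are compact.*

*Proof.* Let $M\in\mathcal M_\phi$, $T=\mathrm{tr}(M^{-1}S)$ and $\mu=\gamma/(2T)$. Principal submatrices of $S$ of size at most $r+2$ dominate $\frac\gamma2I$. Since $S\preceq TM$, those of $M$ dominate $\mu I$.

Let $J$ index the $r+1$ smallest noise variances. Some nonzero vector supported on $J$ is annihilated by $B^{\mathrm T}$, so $\omega_j\ge\mu$ outside $J$. Taking the Schur complement of the block $J\cup\{i\}$ gives
$$\det M\ge M_{ii}\,\mu^{m-1}\ge\mu^m .$$
Thus $F_S(M)\ge T+m\log(\gamma/(2T))$. An upper bound on $F_S$ therefore bounds $T$ from above. It then bounds every $M_{ii}=b_i^2+\rho_i^2$ from above and $\det M$ from below. □

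*Proof of Theorem 1.* A global minimizer exists by Lemma 8, and its parameters are stable. By Lemma 7, it has no collapsed latent variable. Lemma 6 gives (i) and shows that every stable point with a different matrix has a collapsed latent variable. Lemmas 2 and 4 then give (ii). No edge of $G_\gamma$ joins the two sets in (ii), which proves (iii). □

*Proof of Corollary 1.* (i) Theorem 1 applies to $S=\Sigma$ for every small $\epsilon$. So a local minimizer $M\ne\Sigma$ has a cluster $\mathcal C(\ell)$ whose loadings are all zero. We may then represent $M$ with $L_\ell$ independent of the other latent variables. This representation is stable and has $\Gamma_{\ell\ell}=1$, contradicting Lemma 1(c).

(ii) Bernstein's inequality and a union bound show that the sample correlation matrix satisfies $\|S-\Sigma\|_{\max}\le\kappa^{-c_0}$ with probability at least $1-\alpha$. Theorem 1(iii) then applies.

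A gradient trajectory of a real-analytic function converges if it stays in a compact set [14], and Lemma 8 provides such a set. For a $C^1$ self-map of a manifold with everywhere invertible differential, the points that converge to a fixed point with an eigenvalue of modulus above one form a null set [15]. Apply this to the time-one map of the flow. Almost every trajectory thus converges to a stable point. □

*Proof of Theorem 2.* If $G(C)$ is connected, use Remark 1 and Corollary 1(ii).

Otherwise, split the latent variables into two independent nonempty groups, with observed covariance matrices $\Sigma_1,\Sigma_2$ and noise matrices $\Psi_1,\Psi_2$. Name the groups so that
$$\lambda_{\max}(\Psi_1^{-1}\Sigma_1)\ge\lambda_{\max}(\Psi_2^{-1}\Sigma_2)>\lambda_{\max}(\Sigma_2). \tag{12}$$
The strict inequality holds because $\Psi_2\prec I$.

*Local coordinates.* Let $\theta=(B_1,\Phi_1,\Omega_1)$ be the parameters of the first group, near their true value $\theta^*$. Let $Y_1=[B_1\Phi_1^{1/2},\,0]$, padded to $r$ columns. For $\vartheta=(\theta,\Omega_2,Y)$, put
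$$M(\vartheta)=\begin{pmatrix}Y_1\\Y\end{pmatrix}\begin{pmatrix}Y_1\\Y\end{pmatrix}^{\mathrm T}+\mathrm{Diag}(\Omega_1,\Omega_2).$$
This matrix lies in $\mathcal M_\phi$ whenever $Y$ belongs to the closed cone $\mathcal Y$ of matrices whose rows within each cluster span at most a line.

Let $\vartheta_0=(\theta^*,I,0)$. The function $F_\Sigma(M(\vartheta))$ is even in $Y$, and $\vartheta_0$ minimizes it on $\{Y=0\}$. So $\vartheta_0$ is critical, and the Hessian has no cross terms involving $Y$. The Hessian in $(\theta,\Omega_2)$ is positive definite. For $\Omega_2$ this is immediate. For $\theta$ it is the Fisher information, which is nonsingular because
$$b_i^2=M_{ij}M_{ik}/M_{jk}\qquad(i,j,k\text{ distinct, in one cluster}) \tag{13}$$
makes $\theta$ locally a smooth function of the covariance matrix.

*The limit problem.* At $\theta^*$, set $V=\Sigma_1^{-1}Y_1$ and $\Pi=I-V^{\mathrm T}Y_1=(I+Y_1^{\mathrm T}\Psi_1^{-1}Y_1)^{-1}$. Given the first group $\mathbf X_1$, the second has fitted mean $YV^{\mathrm T}\mathbf X_1$ and covariance $\Omega_2+Y\Pi Y^{\mathrm T}$.

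Let $S=\Sigma+tE$ and $u=(u',Y)$. By Taylor expansion, as $t\to0$,
$$t^{-2}\big[F_S(M(\vartheta_0+tu))-F_S(M(\vartheta_0))\big]\to q_0(u')+q(Y), \tag{14}$$
uniformly for bounded $E$ and $u$. Here $q_0$ is a strictly convex quadratic function, and
$$q(Y)=\|Y\|_F^2-\mathrm{tr}(Y^{\mathrm T}\Sigma_2Y\Pi)-2\,\mathrm{tr}(Y^{\mathrm T}E_{21}V).$$

Let $v_1,\dots,v_r$ be orthonormal eigenvectors of $\Pi$, with eigenvalues $\pi_1\le\dots\le\pi_r\le1$. We have $\pi_1=1/\lambda_{\max}(\Psi_1^{-1}\Sigma_1)$, so $I-\pi_1\Sigma_2\succ0$ by (12).

Call a vector $y$ *admissible* if it has no zero entry and $I-\Sigma_2$ is positive definite on the span of its restrictions to the clusters. Such vectors exist. It suffices to take each restriction orthogonal to the true loadings, since $\Sigma_2$ then agrees with $\Psi_2$ on that span. Suppose that
$$E_{21}V=(I-\pi_1\Sigma_2)\,y\,v_1^{\mathrm T}\quad\text{with } y \text{ admissible}. \tag{15}$$
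This holds, for example, when $E_{21}=(1-\pi_1)^{-1}(I-\pi_1\Sigma_2)y(Y_1v_1)^{\mathrm T}$.

Under (15), $q$ is stationary at $Y_0=yv_1^{\mathrm T}\in\mathcal Y$, and
$$q(Y)-q(Y_0)=\sum_{j=1}^rd_j^{\mathrm T}(I-\pi_j\Sigma_2)d_j,\qquad d_j=(Y-Y_0)v_j .$$
The first term is positive unless $d_1=0$. For $Y\in\mathcal Y$ near $Y_0$ and $j\ge2$, the vector $d_j=Yv_j$ is proportional on each cluster to $Yv_1$. The latter is close to $y$, hence admissible. Since $\pi_j\le1$, term $j$ is also positive unless $d_j=0$. So $Y_0$ is a strict local minimizer of $q$ on $\mathcal Y$.

*Return to the likelihood.* Take a small closed ball around the resulting strict local minimizer of $q_0+q$. By (14), for all $E'$ near $E$ and all small $t$, the rescaled objective attains its minimum over this ball, subject to $Y\in\mathcal Y$, in the interior of the ball. This gives a local minimizer $\vartheta^\dagger$ with no zero loading.

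The matrix $M(\vartheta^\dagger)$ is also a local minimizer on $\mathcal M_\phi$. Indeed, by (13), nearby matrices of $\mathcal M_\phi$ have nearby parameters $(B,\Phi,\Omega)$, up to latent signs. They are represented by
$$Y=B_2\big[\Phi_{21}\Phi_1^{-1/2},\ (\Phi_2-\Phi_{21}\Phi_1^{-1}\Phi_{12})^{1/2}\mathcal O\big],$$
where the orthogonal matrix $\mathcal O$ is fixed to match $\vartheta^\dagger$. This expression is continuous in the parameters.

Finally take $t=N^{-1/2}$. The matrix $\sqrt N(S-\Sigma)$ converges in law to a Gaussian with full support on the symmetric matrices. So it lies in the required neighborhood of $E$ with probability bounded away from zero. On that event, $F_S(M(\vartheta^\dagger))-F_S(\Sigma)$ tends to $-\log\det\Sigma_2>0$. This proves the theorem.

In Section IV, $V$ has one nonzero column, so (15) holds on the whole open set where $y=(I-\pi_1\Sigma_2)^{-1}E_{21}Vv_1$ is admissible. Covering its compact subsets by the neighborhoods above gives the probability bound stated there. □

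*Proof of Theorem 3.* Theorem 1(iii) with $r=1$ shows that each $M^{(\ell)}$ is a global minimizer for its cluster. It thus fits at least as well as $\Sigma_\ell$. If the current stable point has $M\ne\widehat M$, then by Lemma 7 some restart lowers $F_S$ by at least $\gamma^2$. If $M=\widehat M$, no restart lowers it.

At a stable point, $\mathrm{tr}(\Delta K)=0$ and $M$ has unit diagonal. Hence $F_S(M)=m+\log\det M\le m$. Since $\widehat M\succeq\frac\gamma2I$, we also have $F_S(\widehat M)\ge m-m\log(2/\gamma)$. The bound on the number of restarts follows. □

*Proof of Corollary 2.* Let $S$ be the sample covariance matrix, and subtract $NF_S(S)$ from all scores. With probability tending to one, Theorems 1 and 3 show that the true clustering is fitted optimally. Its score is then at most
$$N\big(F_S(\Sigma)-F_S(S)\big)+\tbinom r2\log N,$$
where the first term is bounded in probability. A strict refinement of the true clustering has score at least $\binom{r+1}2\log N$.

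Any other candidate groups two variables $i,j$ from different true clusters. Choose other members $i',j'$ of these true clusters. Every matrix in the candidate model satisfies $M_{ii'}M_{jj'}=M_{ij'}M_{ji'}$. The matrix $\Sigma$ violates this identity because $\Phi^*\succ0$. The score of that candidate therefore grows at least linearly in $N$. There are finitely many clusterings, so the claim follows. □

## References

[1] R. Silva, R. Scheines, C. Glymour, and P. Spirtes, "Learning measurement models for unobserved variables," in *Proc. UAI*, 2003, pp. 543–550.

[2] E. Kummerfeld and J. Ramsey, "Causal clustering for 1-factor measurement models," in *Proc. ACM SIGKDD*, 2016, pp. 1655–1664.

[3] I. Ng, X. Dong, H. Dai, B. Huang, P. Spirtes, and K. Zhang, "Score-based causal discovery of latent variable causal models," in *Proc. ICML*, 2024, pp. 37531–37552.

[4] S. Dong, A. Tenenhaus, L. Le Brusquet, and M. N. El Korso, "Learning measurement models via subspace identification and clustering," IEEE, 2025, IEEE Xplore document 11073322.

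[5] K. G. Jöreskog, "A general approach to confirmatory maximum likelihood factor analysis," *Psychometrika*, vol. 34, pp. 183–202, 1969.

[6] M. Drton and S. Sullivant, "Algebraic statistical models," *Statistica Sinica*, vol. 17, pp. 1273–1297, 2007.

[7] R. Fukasaku, K. Hirose, Y. Kabata, and K. Teramoto, "Algebraic approach to maximum likelihood factor analysis," arXiv:2402.08181, 2024.

[8] Y. Dagan, V. Kandiros, and C. Daskalakis, "EM's convergence in Gaussian latent tree models," in *Proc. COLT*, 2022.

[9] P. Zwiernik, C. Uhler, and D. Richards, "Maximum likelihood estimation for linear Gaussian covariance models," *Journal of the Royal Statistical Society Series B*, vol. 79, pp. 1269–1292, 2017.

[10] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," *The Annals of Statistics*, vol. 46, pp. 2747–2774, 2018.

[11] M. S. Bartlett, "The statistical conception of mental factors," *British Journal of Psychology*, vol. 28, pp. 97–104, 1937.

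[12] A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *Journal of the Royal Statistical Society Series B*, vol. 39, pp. 1–38, 1977.

[13] S. Burer and R. D. C. Monteiro, "Local minima and convergence in low-rank semidefinite programming," *Mathematical Programming*, vol. 103, pp. 427–444, 2005.

[14] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," in *Seminari di Geometria 1982–1983*, Università di Bologna, 1984, pp. 115–117.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Mathematical Programming*, vol. 176, pp. 311–337, 2019.
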